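# Order-Two Message Passing on Local Frames Is Universal with All Derivatives, and Order One Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

SE(3)-equivariant networks are often used through their derivatives, since forces, vibrational frequencies and anharmonic couplings all come from differentiating one energy. Universality theorems for efficient networks control only function values. We determine how much tensor information a particle must carry for derivatives to be approximated too. On compact sets of configurations of $N$ distinct particles, nine layers of pairwise messages with hidden tensors of order at most two represent every equivariant scalar, vector or matrix field *exactly*, with messages as regular as the field. With $P$ neural weights, the resulting local-frame network approximates $C^s$ targets in the $C^k$ norm at the rate $P^{-(s-k)/(3N-6)}$. This rate is optimal when the weights depend continuously on the target. Order two is also necessary. Scalar and vector features were recently shown to be universal for invariant function values, but we construct a force field on 36 particles whose second derivatives they cannot approximate at any depth or width.

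## 1 Introduction

Local frames are a simple way to build rotational symmetry into a graph network. ClofNet (Du et al., 2022) attaches an orthonormal frame to each edge, processes coordinates in that frame with an ordinary neural network, and converts the result back into a tensor. Its main theorem gives uniform approximation of continuous SE(3)- and permutation-equivariant functions. The theorem assumes a graph block that already approximates all permutation-equivariant polynomials. Its proof scalarizes the whole system in one frame, which the pairwise layers used in practice do not do.

Dym et al. (2026) recently proved that pairwise messages with only scalar and vector features approximate every continuous invariant function, and they raised the question of whether higher-order features are needed. Uniform approximation of an energy, however, says nothing about its derivatives, and it gives no rate. Rates are known for frame averaging with Hölder exponent at most one. Siegel et al. (2026), who proved them, leave both higher smoothness and rotation-equivariant message passing open.

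This paper strengthens the ClofNet theorem in three ways. We replace the assumed universal block by nine pairwise layers with states of order at most two. We replace uniform approximation by exact representation and by approximation with any number of derivatives. We also obtain the optimal rate under continuous choice of weights. Finally, we show that approximation with derivatives fails for states of order one. Thus matrix-valued features add expressive power that tests of orbit separation cannot detect.

## 2 Preliminaries

Let $X=(x_1,\dots,x_N)$ be a system of $N\ge3$ particles in $\mathbb R^3$. We remove translations by subtracting the centroid, and write
$$V=\Big\{X:\sum_i x_i=0\Big\},\qquad \Omega=\{X\in V: x_i\ne x_j\text{ for }i\neq j\}.$$
A particle is *central* if $x_i=0$. "Smooth" means $C^\infty$. The norm $\|f\|_{C^k(K)}$ is the supremum over $K$ of the derivatives of $f$ of order at most $k$.

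**SE(3) group and equivariance.** Let $T=(\mathbb R^3)^{\otimes\ell}$ be the space of tensors of order $\ell$, and let $G=SO(3)\times S_N$. A *target* is a $G$-equivariant map $f:V\to T^N$. This means that $f_{\pi(i)}(X')=g f_i(X)$ whenever $x'_{\pi(j)}=gx_j$ for all $j$. An invariant function is a scalar target with equal components.

**Graph neural networks.** A *network* with $L$ layers computes
$$z_i^0=x_i,\qquad z_i^{l+1}=\sum_{j=1}^N\Phi^l(z_i^l,z_j^l),\qquad 0\le l<L. \tag{1}$$
The state $z_i^l$ lies in a finite direct sum $W_l$ of tensor spaces, whose summands are called channels, and $W_L=T$. Each message $\Phi^l$ is $SO(3)$-equivariant. The network has *order $r$* if all hidden channels have order at most $r$. Node updates, residual connections, softmax attention and global pooling can all be put in the form (1) by adding layers and channels.

## 3 Motivation from five-fold symmetry

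Consider a vertex of a regular icosahedron, and suppose that each of its five neighbours has a number to send. Five numbers on a pentagon have Fourier modes $0,\pm1,\pm2$. Under rotation about the vertex, a scalar carries mode $0$ and a vector carries modes $0,\pm1$. No number of such channels can store modes $\pm2$ linearly, whereas a matrix channel can.

This loss does not prevent a network from telling configurations apart, because products of the missing modes have admissible frequencies. Recovering a mode from its powers, however, is not a smooth operation. We will show that the loss forces an identity among the derivatives of every order-one network. Conversely, a point of a finite spherical set has at most five neighbours at the minimum distance of the set. This is why order two is enough.

## 4 Methodology

We use the three blocks of Du et al. (2022) with two changes. Nodes keep several tensor channels, which are scalarized in every layer. The frame is also supplemented so that degenerate edges lose no information.

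**Scalarization block.** When $x_i\times x_j\ne0$, the ClofNet frame is $R_{ij}=(a,b,a\times b)\in SO(3)$, where $a$ and $b$ are the unit vectors along $x_i-x_j$ and $x_i\times x_j$. On such an edge, with positions kept in the states, every equivariant message already has the original ClofNet form:
$$\Phi(z)=R_{ij}\,\Phi(R_{ij}^{-1}z),\qquad z=(z_i,z_j).$$
To cover all edges, we drop the normalization of the frame. We then extend the resulting scalars to a finite list $\sigma(z)$ of homogeneous generators of the $SO(3)$-invariant polynomials in $z$. Such a list exists by Hilbert's finiteness theorem.

**Graph message-passing block.** A feed-forward network $\phi$ is applied to $\sigma(z_i,z_j)$. It consists of affine units and a fixed smooth non-affine activation $\varsigma$, such as tanh or SiLU. Skip connections are allowed.

**Vectorization block.** In the same way, we extend the unnormalized frame tensors to a finite list $E_b(z)$ of homogeneous generators of the equivariant polynomial maps, viewed as a module over the invariants. The message is
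$$\Phi(z)=\sum_b\phi_b(\sigma(z))\,E_b(z). \tag{2}$$
A network (1) with messages (2) will be called a *completed ClofNet*. Its *size* is the total number of weights in the maps $\phi$. Each layer evaluates $N^2$ messages and stores no edge states.

## 5 Theoretical properties

**Equivariance guarantee.** The scalars $\sigma$ are invariant, the tensors $E_b$ are equivariant, and all pairs share the same message. This gives the following.

**Proposition 5.1.** *Every completed ClofNet, preceded by subtraction of the centroid, is translation invariant and $G$-equivariant.*

**Expressiveness of order two.** Our main result makes no genericity assumption, so symmetric, planar and collinear systems are included.

**Theorem 5.2.** *Let $K\subset\Omega$ be compact and $T=(\mathbb R^3)^{\otimes \ell}$. If $\ell\geq3$, assume that no configuration in $K$ has a central particle. Let $f:V\to T^N$ be a target of class $C^s$, where $s\in\{0,1,\dots,\infty\}$.*

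*(a) Some nine-layer network of order two with $C^s$ messages equals $f$ on a neighbourhood of $K$.*

*(b) For every finite $k\le s$ and every $\varepsilon>0$, some nine-layer completed ClofNet $\hat f$ of order two satisfies $\|f-\hat f\|_{C^k(K)}<\varepsilon$.*

*(c) Let $0\le k<s<\infty$ and $\|f\|_{C^s(V)}\le1$. For all large $P$, there is such an $\hat f$ of size at most $P$ with*
$$\|f-\hat f\|_{C^k(K)}\le C\,P^{-(s-k)/(3N-6)}.$$
*Its weights depend continuously on $f$. The constant $C$ and the number of channels do not depend on $f$ or $P$.*

*(d) If $K$ has an interior point, the rate in (c) is optimal. Every approximation method whose $P$ real parameters depend continuously on $f$ in the $C^s$ norm has worst-case error at least $c\,P^{-(s-k)/(3N-6)}$, for some $c>0$ independent of the method and of $P$.*

**Necessity of order two.** The next theorem allows arbitrary equivariant messages, so it is not specific to (2).

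**Theorem 5.3.** *Let $N=12n$ or $N=12n+1$ with $n\ge3$. There are $X^*\in\Omega$, a smooth invariant function $U:V\to\mathbb R$ and $c>0$ with the following property. For every network $\hat f$ of order one with $C^3$ messages, of any depth and width,*

- *if the output is scalar, then $\|D^3(\hat f_i-U)(X^*)\|\ge c$ for every $i$;*
- *if the output is a vector, then $\|D^2(\hat f-\nabla U)(X^*)\|\ge c$.*

The proofs are in Appendix A.

**Remark.** (1) Du et al. assume that their frames are non-degenerate. This excludes coincident and central particles, so Theorem 5.2 covers their setting for outputs of every order. The restriction on central particles cannot simply be dropped; see Remark A.5.

(2) Theorem 5.3 also constrains uniform approximation. Suppose an order-one network is within $\varepsilon$ of $\nabla U$ on a fixed ball about $X^*$. Apply the inequality $\|D^2g\|\le C(h^{-2}\|g\|+h\|D^3g\|)$ to the error, with $h$ a large multiple of $\sqrt\varepsilon$. For small $\varepsilon$, it shows that the network has third derivatives of size at least a constant times $\varepsilon^{-1/2}$.

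## 6 Related Work

Universality results for point clouds fall into three groups. The first lets the tensor order grow. Dym and Maron (2021) express all equivariant polynomials in this way, which also gives density in $C^k$ at unbounded order. Hordan et al. (2026) bound the order needed for separation by $O(N^2)$. The second group keeps pair states or evaluates a model in many frames. It includes higher-order Weisfeiler–Leman networks (Delle Rose et al., 2023; Hordan et al., 2024) and weighted frame averaging (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024). For frame averaging, Siegel et al. (2026) obtain the uniform rate $P^{-2\alpha/(3N-6)}$, up to logarithms, for $\alpha$-Hölder invariants with $\alpha\le1$. The doubled exponent is that of deep ReLU networks with discontinuously chosen weights, a setting that Theorem 5.2(d) does not cover.

Our work belongs to the third group, which uses node states of bounded order. The closest result is that of Dym et al. (2026). They prove separation and uniform approximation of invariants with order one. They also allow coincident points and attributes, and they bound the width, none of which we do. We borrow their division into configurations that provide a frame and highly symmetric exceptions. They identify the exceptions through the classification of Leech (1957), and our Lemma A.2 adapts Leech's nearest-neighbour argument to second moments. The new elements are the smooth reconstruction near the exceptions, the rates, and the obstruction for order one.

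Cen et al. (2024) observed that low-degree features can vanish on symmetric inputs. Pozdnyakov et al. (2021) studied singular Jacobians of atomic descriptors, and Lippmann et al. (2024) proposed tensorial messages between local frames. Our proofs also use the stiffness operator of rigidity theory, the polynomial emulation of Mhaskar (1996), and the lower-bound method of DeVore et al. (1989).

## 7 Conclusion and Future Work

For distinct particles, two is the least tensor order at which pairwise message passing is universal with all derivatives for every $N$. Nine layers suffice. Our construction uses the complete graph, and we give no explicit bound on its width, which depends on $N$ and $K$. Coincident particles are not treated. We also leave open whether order one suffices in $C^1$, and whether it suffices for reflection-invariant energies, since the energy in Theorem 5.3 is chiral.

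## A Appendix

### A.1 Templates and local messages

A *slot* is a message term of the form
$$H(z)\,[f(A(z))],\qquad z=(z_i,z_j),$$
where $A$ takes values in $V$, $H$ takes values in $\mathrm{Hom}(T^N,W_{l+1})$, and both maps are smooth, $SO(3)$-equivariant and independent of $f$. A *template* is a network of order two in which each message is a fixed smooth map plus finitely many slots. It is *exact* on a set if its output there equals $f$ for every target $f$.

**Proposition A.1.** *For $K$ and $T$ as in Theorem 5.2, some nine-layer template is exact on a neighbourhood of $K$.*

Slots are $C^s$ when $f$ is, so this implies Theorem 5.2(a). We prove the proposition in A.2–A.4, using the following conventions.

*Localization.* Fix $X^\circ\in\Omega$ and consider only channels that do not depend on $f$. At each layer, the pair states at $X^\circ$ lie in finitely many $SO(3)$-orbits, which are disjoint compact sets. Using smooth invariant cutoffs, we may prescribe the message separately near each orbit. Each formula then needs to be smooth and equivariant only near its own orbit.

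For $X$ near $X^\circ$, every pair follows the same formula as it does at $X^\circ$. A message may therefore select pairs by the value at $X^\circ$ of any invariant of their states. Unselected pairs send zero. Old channels are retained through the message $z_i/N$. By equivariance, exactness near $X^\circ$ implies exactness on a $G$-invariant neighbourhood.

*Colours.* The colour of particle $i$ is the multiset
$$\operatorname{col}(i)=\{\!\{(|x_i|,|x_j|,x_i\cdot x_j):1\le j\le N\}\!\}.$$
By counting the triples that occur at $X^\circ$, the first layer can give each node a scalar code for its colour at $X^\circ$. This code is constant near $X^\circ$.

*Interpolation.* For $X\in\Omega$ put
$$Q_{f,X}(x)=\sum_i f_i(X)\prod_{j\ne i}\frac{|x-x_j|^2}{|x_i-x_j|^2}.$$
This polynomial satisfies $Q_{f,X}(x_i)=f_i(X)$. It is linear in $f(X)$, equivariant under rotations, and unchanged when $X$ is reordered.

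### A.2 Configurations without an anchor

Let $X\in\Omega$ and $x_p\ne0$. A *ring at $p$* is a nonempty set of the form
$$\{j:\operatorname{col}(j)=\gamma,\ x_p\cdot x_j=t\}$$
whose points lie off the line $\mathbb Rx_p$. These points lie on one circle about that line. Write their azimuths as distinct unit complex numbers $\zeta_j$. Call $p$ an *anchor* if some ring at $p$ has $\sum\zeta_j\ne0$ or $\sum\zeta_j^2\ne0$.

For a Platonic solid centred at the origin, the *vertex rays* and *face rays* run from the origin through its vertices and face centres. Let $\alpha$ be the angle between adjacent vertices. Let $\beta$ be the angle from a vertex to the centre of an incident face. The rounded values are as follows.

| Solid | $\alpha$ | Angles from a vertex to face rays (the first is $\beta$) |
|---|---|---|
| tetrahedron | 109.5° | 70.5°, 180° |
| octahedron | 90° | 54.7°, 125.3° |
| cube | 70.5° | 54.7°, 125.3° |
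| icosahedron | 63.4° | 37.4°, 79.2°, 100.8°, 142.6° |
| dodecahedron | 41.8° | 37.4°, 79.2°, 100.8°, 142.6° |

In each case $\beta<\alpha$, and no face ray makes angle $\alpha$ with a vertex. Every direction is within angle $\beta$ of a vertex. The edge graph has degree at most five and diameter at most five, and the rotation group is transitive on directed edges.

**Lemma A.2.** *Suppose $X\in\Omega$ is not collinear and has no anchor. Then some colour class $B$ is the vertex set of a Platonic solid centred at the origin. Every noncentral particle lies on a vertex ray or a face ray. All vertex rays carry the same set of radii, and so do all face rays.*

We call such a configuration *Platonic*.

*Proof.* **Small rings.** Consider a ring with $m$ points, and let $e_a$ be the elementary symmetric functions of its azimuths. The first two power sums vanish, so $e_1=e_2=0$ by Newton's identities. Since $e_m\ne0$, we have $m\ge3$. Also $e_{m-a}=e_m\overline{e_a}$. If $m\le5$, it follows that $e_1=\dots=e_{m-1}=0$, so the ring is a regular polygon.

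**A contact graph.** A ring exists because $X$ is not collinear. Hence some sphere about the origin carries at least three particles. Let $S$ be the set of all particles on it, and let $\vartheta<\pi$ be the least angle between two of them. Join the pairs at angle $\vartheta$.

If two neighbours of a particle differ in azimuth by $\varphi$, then $\cos^2\vartheta+\sin^2\vartheta\cos\varphi\le\cos\vartheta$. Thus
$$\cos\varphi\le\frac{\cos\vartheta}{1+\cos\vartheta}<\frac12,$$
and there are at most five neighbours. They form a union of rings, each with at least three points. So the neighbours of a non-isolated particle form a single ring, which is a regular polygon of one colour. Its number of vertices is determined by the colour of the particle.

**Symmetry of a component.** Let $S_0$ be the component containing an edge $(p,q)$. Colours along paths in $S_0$ alternate between $\operatorname{col}(p)$ and $\operatorname{col}(q)$, which may be equal.

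Take two directed edges of $S_0$ with the same ordered pair of colours, and the rotation that carries one to the other. A regular polygon about a given axis is determined by one vertex and its number of vertices. The rotation therefore carries the neighbours of each endpoint onto the neighbours of its image, and it preserves their colours. By induction along paths, it preserves $S_0$ and its colouring.

Let $\Gamma$ be the finite group of colour-preserving rotations of $S_0$. It is transitive on
$$B=\{i\in S_0:\operatorname{col}(i)=\operatorname{col}(p)\}.$$
It contains rotations of order at least three about the distinct axes through $p$ and $q$. By the classification of finite rotation groups, $\Gamma$ is tetrahedral, octahedral or icosahedral. Hence $B$ is the vertex set of a Platonic solid with rotation group $\Gamma$, and $q$ lies on a vertex ray or a face ray.

It follows that $\vartheta\ge\beta$. Every particle of $S\setminus B$ is within angle $\beta$ of a point of $B$, so it is adjacent to that point. Thus $S=S_0$, and $B$ is an entire colour class.

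**The other particles.** Suppose $x_i\neq0$ is not on a vertex ray. The points of $B$ maximizing the inner product with $x_i$ form a ring at $i$, so there are at least three of them. They span a face, and $x_i$ lies on its face ray.

The colour of a vertex determines the radii on its own ray, so all vertex rays agree. Finally, let $i$ lie on the ray of a face incident to a vertex $p\in B$, and let $m\le5$ be the vertex degree. The ring at $p$ containing $i$ lies on the $m$ face rays around $p$. It is a regular polygon with at least three vertices, inscribed in a regular $m$-gon. Hence it meets all $m$ rays. By connectivity, every face ray carries a particle of radius $|x_i|$. ∎

### A.3 Exact templates near one configuration

**Lemma A.3.** *Let $X^\circ\in\Omega$, with no central particle if $\ell\ge3$. Some template with at most nine layers is exact near $X^\circ$.*

*Proof.* In each case, layer 1 computes the colours.

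**Case I: $X^\circ$ is collinear.** Let $B$ be a colour class of noncentral particles. For $p\in B$, the $N$ numbers $x^\circ_p\cdot x^\circ_j$ are distinct, and the set of these numbers does not depend on $p$. In layer 2, particle $j$ writes $x_j$ into the vector channel of $p$ indexed by its number. Each $p\in B$ now holds a reordering $A$ of $X$. In layer 3, it sends $Q_{f,A}(x_i)/|B|$ to particle $i$. This message is a slot, and the sum over $p$ is $f_i(X)$.

**Case II: $X^\circ$ has an anchor $p$.** Choose a ring that makes $p$ an anchor. For $j$ in this ring, let $t_j$ be the normalized projection of $x_j$ onto $x_p^\perp$. Layer 2 computes $\sum t_j$ and $\sum t_j\otimes t_j$.

At $X^\circ$, either the vector is nonzero or the matrix has distinct eigenvalues on $x_p^\perp$, since their difference is $|\sum\zeta_j^2|$. So every state near the orbit of $z_p^2(X^\circ)$ determines a pair $\pm e$ of unit vectors perpendicular to its position $x$. The dependence is smooth and equivariant. Call a node *active* if its state at $X^\circ$ lies in this orbit.

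An active node can store an element $v$ of any finite-dimensional representation of $SO(3)$. Put $\hat x=x/|x|$ and $F_\pm=(\hat x,\pm e,\pm \hat x\times e)$. Then $F_-=F_+J$, where $J=\operatorname{diag}(1,-1,-1)$. Split
$$F_+^{-1}v=v^++v^-,\qquad Jv^\pm=\pm v^\pm.$$
Store the coordinates of $v^+$ as scalars, and each coordinate of $v^-$ times $e$ as a vector. Replacing $e$ by $-e$ changes the sign of $v^-$, so the stored channels do not depend on the sign. Given the state, this *packing* is linear and equivariant, and $v$ can be unpacked smoothly.

In layer 3, each active node sums packed tensor powers of the positions. It obtains
$$\mu(X)=\Big(\sum_jx_j^{\otimes a}\Big)_{0\le a\le2N}.$$
We need two properties of $\mu$ on $\Omega$.

- It determines $X$ up to order. If $\mu(X')=\mu(X)$, then the nonnegative polynomial $\prod_j|x-x_j|^2$ has sum zero over $X'$, so every point of $X'$ belongs to $X$.
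- It is an immersion. If $d\mu(u)=0$, then $\sum_j\nabla h(x_j)\cdot u_j=0$ for all polynomials $h$ of degree at most $2N$. Taking $h(x)=u_i\cdot(x-x_i)\prod_{j\ne i}|x-x_j|^2$ gives $u_i=0$.

Choose $q$ with $x_p^\circ\times x_q^\circ\ne0$. Let $\Lambda$ be a smooth local left inverse of $\mu$ at the configuration $\bar X=R_{pq}(X^\circ)^{-1}X^\circ$. In layer 4, select the pairs $(p',q')$ whose pair state at $X^\circ$ is a rotation of that of $(p,q)$. Let $M$ be their number.

For a selected pair, $R_{p'q'}(X^\circ)^{-1}X^\circ$ has the same moments as $\bar X$, so it is a reordering of $\bar X$. Hence, for $X$ near $X^\circ$,
$$A=R_{p'q'}\,\Lambda\big(R_{p'q'}^{-1}\mu(X)\big)$$
is a reordering of $X$. The pair writes the packed polynomial $Q_{f,A}/M$ at $p'$, which is a slot. In layer 5, every active node sends particle $i$ the value at $x_i$ of its stored polynomial. These values sum to $f_i(X)$.

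**Case III: $X^\circ$ is Platonic.** Let $B$ be as in Lemma A.2, with vertex degree $m$ and rotation group $\Gamma$. Each element of $\Gamma$ permutes the particles of $X^\circ$.

A *type* $\tau$ consists of a positive radius and one of the angles $\alpha,\beta$. For $p\in B$, let $L_\tau(p)$ be the set of particles that, at $X^\circ$, have this radius and make this angle with $p$. Keep only the types for which the set is nonempty. By Lemma A.2 and the table:

- each $L_\tau(p)$ consists of $m\le5$ points on a circle, and $R_{pi}$ is defined for each of them;
- every noncentral particle belongs to $L_\tau(p)$ for a unique $\tau$ and for $M_\tau\geq1$ vertices $p$, where $M_\tau$ depends only on $\tau$;
- one type gives the neighbours $q\sim p$ in the solid.

Put $\nu(x)=(1,x,x\otimes x)$. The tensors $\nu(x_i^\circ)$, $i\in L_\tau(p)$, are linearly independent. Indeed, no three points of a circle are collinear. So for each of the points, some product of two affine functions vanishes at all the others and not at that point.

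*Collecting the displacement.* Layer 1 also computes
$$y_i=\sum_j(x_i\cdot x_j-x^\circ_i\cdot x^\circ_j)\,x_j .$$
At each $p\in B$, layer 2 computes
$$w_p^0=\Big(\sum_{i\in L_\tau(p)}(R_{pi}^{-1}y_i)\otimes\nu(x_i)\Big)_\tau,$$
and layers 3 to 7 compute
$$w_p^{l+1}=\Big(w_p^l,\ \sum_{q\sim p}(R_{pq}^{-1}w_q^l)\otimes\nu(x_q)\Big),\qquad 0\le l\le4.$$
The first factor in each product is a list of invariant scalars. All channels therefore have order at most two.

We claim that $dw_p^5(u)=0$ at $X^\circ$ only if $u\in V$ is an infinitesimal rotation. All the $y_i$ and $w_q^l$ vanish at $X^\circ$, so derivatives of the frames and of $\nu$ contribute nothing. By linear independence, $dw_p^{l+1}(u)=0$ implies $dw_q^l(u)=0$ for $q=p$ and for all $q\sim p$. The diameter is at most five, so $dw_q^0(u)=0$ for every $q\in B$. Linear independence then gives $dy_i(u)=0$ for every noncentral $i$.

Put $\delta_{ij}=u_i\cdot x_j^\circ+x_i^\circ\cdot u_j$. Summing over noncentral indices gives
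$$0=\sum_iu_i\cdot dy_i(u)=\sum_{i,j}\delta_{ij}\,u_i\cdot x_j^\circ=\frac12\sum_{i,j}\delta_{ij}^2.$$
Choose a basis of $\mathbb R^3$ among the $x_j^\circ$, and define a linear map by $Zx_j^\circ=u_j$ on that basis. The equations $\delta_{ij}=0$ show first that $Z$ is skew-symmetric, and then that $u_i=Zx_i^\circ$ for all noncentral $i$. For a central particle, the same formula follows from $\sum_iu_i=0$. This proves the claim.

*Reconstructing the configuration.* Fix a directed edge $(p,q)$ of the solid. The map $X\mapsto R_{pq}^{-1}w_p^5$ is $SO(3)$-invariant. By the claim, the kernel of its differential at $X^\circ$ is the tangent space of the orbit. Its restriction to the transversal submanifold $\{X:R_{pq}(X)=I\}$ is therefore an immersion at $R_{pq}(X^\circ)^{-1}X^\circ$. A smooth local left inverse $\Lambda$ gives
$$A(z_p,z_q):=R_{pq}\,\Lambda(R_{pq}^{-1}w_p^5)=X\qquad\text{near }X^\circ.$$

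The same formula returns a reordering of $X$ on every other directed edge $(p',q')$. To see this, take $g\in\Gamma$ carrying $(p,q)$ to $(p',q')$, with induced permutation $\pi$. The configuration $\tilde x_i=g^{-1}x_{\pi(i)}$ is near $X^\circ$. By equivariance,
$$A(z_{p'}(X),z_{q'}(X))=gA(z_p(\tilde X),z_q(\tilde X))=g\tilde X=(x_{\pi(i)})_i.$$

*Delivering the output.* For $p\in B$ and each type $\tau$, there is a unique
$$\xi_{p,\tau}\in\mathbb R^{\dim T}\otimes\operatorname{span}\{\nu(x_i):i\in L_\tau(p)\}$$
such that $\langle\xi_{p,\tau},\nu(x_i)\rangle=R_{pi}^{-1}f_i(X)$ for all $i\in L_\tau(p)$. It is found by inverting a Gram matrix, so it is linear in $f(X)$ with smooth equivariant coefficients. It consists of tensors of order at most two and does not depend on the ordering of $L_\tau(p)$.

Each of the $m$ edges at $p$ can thus compute $\xi_{p,\tau}$ from $A$ and $f(A)$. In layer 8, each of them writes $\xi_{p,\tau}/m$ at $p$ through a slot. In layer 9, $p$ sends
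$$M_\tau^{-1}R_{pi}\langle\xi_{p,\tau},\nu(x_i)\rangle$$
to each $i\in L_\tau(p)$. The sum received by $i$ is $f_i(X)$.

If there is a central particle, then $\ell\le2$. Its output is stored directly at each $p\in B$ in layer 8 and averaged over $B$ in layer 9.

By Lemma A.2, the three cases are exhaustive. ∎

### A.4 Separation and gluing

**Lemma A.4.** *Let $X^\circ,X'\in\Omega$ lie in different $G$-orbits. Some four-layer network of order two with smooth messages gives every node the same invariant scalar $\psi(X)$, with $\psi(X^\circ)\ne\psi(X')$.*

*Proof.* Suppose one of the configurations, say $X^\circ$, has an anchor. Use the first three layers of Case II, and let the cutoff in layer 3 depend only on the receiving state. Choose a smooth invariant $\chi\ge0$ that is positive at the anchor's state and supported where this cutoff equals one. For *any* input $X$, a node with $\chi(z_j^2)\neq0$ then holds exactly $\mu(X)$.

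The points $\mu(X^\circ)$ and $\mu(X')$ lie in different $SO(3)$-orbits. Choose a smooth invariant $b$ equal to one at the first and zero at the second. Layer 4 computes $\psi=\sum_j\chi(z_j^2)\,b(\mu(X))$. This is positive at $X^\circ$ and zero at $X'$.

Now suppose neither configuration has an anchor. Two layers can count the colours occurring in either one. It therefore suffices to show that the multiset of colours determines the orbit of a configuration without anchors.

The colour of a noncentral particle reveals whether the configuration is collinear. If it is, the colour lists all signed coordinates along the line.

For a Platonic configuration, call the set of radii on an occupied ray its *profile*. A noncentral particle's colour determines the profile of its ray. Hence the colours determine how many rays have each profile, and also whether a central particle is present. The number of occupied rays is one of the following.

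- It is $4$, $6$, $12$ or $20$. The rays are the vertex rays of the corresponding solid, with one profile.
- It is $8$. The rays form two opposite tetrahedra, each with one profile, and a rotation exchanges the two.
- It is $14=6+8$ or $32=12+20$. The rays belong to two dual solids, and the counts determine which profile belongs to which.

In each case the configuration is determined up to rotation and reordering. ∎

*Proof of Proposition A.1.* Enlarge $K$ to a compact neighbourhood satisfying the same hypotheses. For $X^\circ\in K$, Lemma A.3 gives a template exact on a $G$-invariant open set $O\ni X^\circ$. By Lemma A.4 and compactness, finitely many invariants form a map $\Psi$ with $\Psi(X^\circ)\notin\Psi(K\setminus O)$. A nonnegative bump function of $\Psi$ is then positive at $X^\circ$ and zero on $K\setminus O$.

Finitely many such bumps have positive sum on $K$. Normalizing gives weights $\lambda_a$ that sum to one on $K$. Each is a smooth function of scalars available at every node after four layers. On $K$, the weight $\lambda_a$ vanishes outside the set where its template is exact.

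Run these templates and invariants in separate channels. Postpone the last layer of each template to layer 9, multiply its messages by $\lambda_a$, and add. The output on $K$ is $\sum_a\lambda_af=f$. ∎

**Remark A.5.** Take a regular octahedron with a central particle. In an order-two network, the central state is fixed by the octahedral rotation group, and hence by $SO(3)$. Each vertex state is fixed by a four-fold rotation, and hence by all rotations about its axis. The harmonic part of degree nine of a message to the centre is therefore zonal, and opposite vertices cancel. Yet a smooth target can take there the nonzero invariant harmonic value $xyz(x^2-y^2)(y^2-z^2)(z^2-x^2)$. Some restriction on high-order outputs at central particles is thus unavoidable.

### A.5 Universal approximation and rates

We use the simultaneous form of Jackson's theorem (see Bagby et al., 2002). For a ball $\mathbb B$ and integers $0\le k<s$, there are linear operators $J_n$ into polynomials of degree at most $n$ such that
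$$\|g-J_ng\|_{C^k(\mathbb B)}\le Cn^{k-s}\|g\|_{C^s(2\mathbb B)}.$$
Polynomials are also dense in $C^k(\mathbb B)$. When $g$ is equivariant and $\mathbb B$ is centred at zero, averaging over $SO(3)$ makes the approximants equivariant and preserves these bounds.

Choose $t_0$ with $\varsigma''(t_0)\ne0$. As $h\to0$,
$$\frac{\varsigma(t_0+ht)-2\varsigma(t_0)+\varsigma(t_0-ht)}{h^2\varsigma''(t_0)}\longrightarrow t^2$$
in every $C^k$ norm on compact sets. Products are linear combinations of squares. Hence a polynomial computed with $M$ additions and multiplications can be approximated arbitrarily well in $C^k$ with $O(M)$ weights. One value of $h$ works for all coefficients in a bounded set.

*Proof of Theorem 5.2(b).* Approximate each message from (a) in $C^k$ by an equivariant polynomial, on a ball containing all relevant states in its interior. Such a polynomial has the form (2) with polynomial $\phi$, which we emulate as above. Composition is continuous in the $C^k$ topology on compact sets, so the outputs converge to $f$ in $C^k(K)$. ∎

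*Proof of Theorem 5.2(c).* Put $d=3N-6$ and fix the template of Proposition A.1. Let $a$ be the largest length of a list $\sigma$ in its layers. For an integer $n$, put $n'=\lceil n^{1/a}\rceil$.

Replace $f$ in each slot by an $SO(3)$-equivariant polynomial $f_n$ of degree at most $n$. On a sufficiently large fixed ball, $f_n$ has $C^k$ error $O(n^{k-s})$ and depends linearly on $f$. Replace every fixed smooth map, including each $A$ and $H$, by an equivariant polynomial of degree at most $n'$. Jackson's theorem with smoothness $k+as$ bounds these errors by $O(n^{-s})$.

The original maps are bounded in $C^{k+1}$, uniformly in $f$. For $g$ bounded in $C^{k+1}$ and $u,\tilde u$ bounded in $C^k$, the chain rule gives
$$\|\tilde g\circ\tilde u-g\circ u\|_{C^k}\le C\big(\|\tilde g-g\|_{C^k}+\|\tilde u-u\|_{C^k}\big).$$
Applying this a fixed number of times bounds the output error by $O(n^{k-s})$.

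It remains to count operations. Generic $SO(3)$-orbits in $V$ have dimension three, so the ring of invariant polynomials has dimension $\dim V-3=d$. By graded Noether normalization and Hilbert's finiteness theorem, there are fixed homogeneous invariants $\theta=(\theta_1,\dots,\theta_d)$ and finitely many fixed homogeneous equivariant maps $\eta_e$ such that
$$f_n=\sum_e q_e(\theta)\,\eta_e,\qquad \deg q_e\le n.$$
The coefficients of the $q_e$ can be chosen linearly in $f_n$. Each $q_e$ can be evaluated with $O(n^d)$ operations. An approximated slot equals
$$\sum_e q_e\big(\theta(\tilde A(z))\big)\,\tilde H(z)\big[\eta_e(\tilde A(z))\big].$$

The invariants $\theta(\tilde A(z))$ are polynomials of degree $O(n')$ in $\sigma(z)$. The maps $\tilde H[\eta_e(\tilde A)]$ and the approximated fixed messages have the form (2), with coefficients of degree $O(n')$ in $\sigma(z)$. All of these cost $O((n')^a)=O(n)$ operations.

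Thus each $\phi$ costs $O(n^d)$ operations. Emulating them accurately enough gives a completed ClofNet of size $O(n^d)$ and error $O(n^{k-s})$. Only the coefficients of the $q_e$ depend on $f$, and they do so continuously. Taking $n$ proportional to $P^{1/d}$ finishes the proof. ∎

*Proof of Theorem 5.2(d).* Choose a non-collinear interior point of $K$ whose pairwise distances are distinct. Its stabilizer in $G$ is trivial. A neighbourhood of its orbit is therefore equivariantly diffeomorphic to $G\times(-1,1)^d$, with a slice contained in $K$. Maps on a smaller cube of this slice correspond to targets, with equivalent $C^k$ and $C^s$ norms.

Place $P+1$ disjoint bumps in that cube, with width $h$ proportional to $P^{-1/d}$ and height a small multiple of $h^s$. All their combinations with coefficients in $[-1,1]^{P+1}$ have $C^s$ norm at most one. Those with coefficients on the boundary of this cube have $C^k(K)$ norm at least $ch^{s-k}$.

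By the Borsuk–Ulam theorem, a continuous map to $\mathbb R^P$ assigns the same parameters to some boundary combination $f$ and to $-f$. One of the two errors is at least $\|f\|_{C^k(K)}\ge ch^{s-k}$. ∎

### A.6 The obstruction for order one

*Proof of Theorem 5.3.* Let $B$ be the twelve unit vertices of an icosahedron, and let $\Gamma\cong A_5$ be its rotation group. This group has a second irreducible representation $\rho:\Gamma\to SO(3)$, in which rotations by $72^\circ$ act as rotations by $144^\circ$.

Fix $p_0\in B$, and choose a unit vector $a_{p_0}$ fixed by the image under $\rho$ of its stabilizer. Define $a_{gp_0}=\rho(g)a_{p_0}$. Schur's lemma gives
$$\sum_pa_p=0,\qquad\sum_pa_pa_p^\top=4I,\qquad\sum_pp\,a_p^\top=0. \tag{3}$$

For small $Y=(y_1,y_2,y_3)\in(\mathbb R^3)^3$, define a configuration $X(Y)$ by
$$x_{p,\kappa}(Y)=(\kappa+a_p\cdot y_\kappa)\,p,\qquad p\in B,\quad 1\le\kappa\le n,$$
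where $y_\kappa=0$ for $\kappa>3$. If $N=12n+1$, add a particle at the origin. By (3), $X(Y)$ is centred. Put $X^*=X(0)$.

**The energy.** Near $SO(3)X^*$, define
$$U=\det(b_1,b_2,b_3),\qquad b_\kappa(X)=\frac14\sum_p|x_{p,\kappa}|\,a_p .$$
This function is smooth and rotation invariant. The only permutations preserving $SO(3)X^*$ are those induced by $\Gamma$. Each of them applies one common element of $\rho(\Gamma)\subset SO(3)$ to the $b_\kappa$, so it preserves $U$. Thus $U$ extends invariantly to a neighbourhood of $GX^*$, and an invariant cutoff extends it to $V$. By (3),
$$U(X(Y))=\det(y_1,y_2,y_3). \tag{4}$$

**A selection rule.** Take any order-one network with scalar or vector output, and regard its states as functions of $Y$. All derivatives below are taken at $Y=0$, and $\partial_\kappa$ denotes differentiation in $y_\kappa$.

For particle $i=(p,\kappa)$, put $a_i=a_p$ and let $g_i$ be a $72^\circ$ rotation about $p$. For the central particle use $p=p_0$. Since $x_{gp,\kappa}(\rho(g)Y)=g\,x_{p,\kappa}(Y)$, equivariance gives
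$$z_i(\rho(g_i)Y)=g_iz_i(Y). \tag{5}$$
On scalars and vectors, the eigenvalues of $g_i$ lie in $\{1,e^{\pm2\pi\mathrm i/5}\}$. On $a_i^\perp$, the eigenvalues of $\rho(g_i)$ are $e^{\pm4\pi\mathrm i/5}$. Hence, for a linear map $L$ from $\mathbb R^3$ to a state space,
$$L\rho(g_i)=g_iL\quad\Longrightarrow\quad L|_{a_i^\perp}=0. \tag{6}$$

We prove three statements for every layer, including the output.

*(i) The linear map $v\mapsto\partial_\kappa z_i[v]$ depends only on $a_i\cdot v$.* This follows from (5) and (6).

*(ii) Every bilinear map $\partial_\kappa\partial_{\kappa'}z_i[v,w]$ is symmetric in $v$ and $w$.* The initial states are affine in $Y$, so the claim holds initially. Assume it for one layer and differentiate (1) twice.

The terms containing $D\Phi$ are symmetric by induction. By (i), the term containing $D^2\Phi(z_i,z_j)$ is bilinear in $(a_i\cdot v,a_j\cdot v)$ and $(a_i\cdot w,a_j\cdot w)$. Its antisymmetric part is therefore a fixed state vector times
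$$(a_i\cdot v)(a_j\cdot w)-(a_j\cdot v)(a_i\cdot w)=(a_i\times a_j)\cdot(v\times w).$$
After summing over $j$, the antisymmetric part for the new state has the form $L(v\times w)$, where $L$ is linear and $La_i=0$.

The rotation $\rho(g_i)$ preserves cross products, so (5) gives $L\rho(g_i)=g_iL$. By (6), $L$ also vanishes on $a_i^\perp$. Hence $L=0$.

*(iii) The antisymmetrization of $\partial_1\partial_2\partial_3z_i[v_1,v_2,v_3]$ over $v_1,v_2,v_3$ is zero.* This too holds initially. Differentiating (1) three times gives three kinds of term.

- A term containing $D\Phi$ has zero antisymmetrization by induction.
- A term containing $D^2\Phi$ includes a second derivative of the states. By (ii), it is symmetric in two of the vectors, so its antisymmetrization is zero.
- By (i), a term containing $D^3\Phi(z_i,z_j)$ depends only on the projections of the three vectors onto $\operatorname{span}(a_i,a_j)$. This space has dimension at most two, so it has no nonzero alternating trilinear form.

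This proves (iii).

**Conclusion.** The antisymmetrization in (iii) is a fixed linear map of the third derivative at $X^*$, because $X(Y)$ is affine. It vanishes on every scalar output of an order-one network. By (4), it does not vanish on $U$. This gives the first inequality, with a constant independent of the network.

Differentiating (4) in $y_3$ in the direction $w$ gives
$$\sum_p(a_p\cdot w)\ p\cdot(\nabla U)_{p,3}(X(Y))=\det(y_1,y_2,w).$$
So $\partial_1\partial_2(\nabla U)_{p,3}$ has a nonzero antisymmetric part for some $p$. By (ii), this part is zero for every vector output of an order-one network. This gives the second inequality. ∎
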